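# A Sharp Stability Barrier for the Matérn Collocation Critic in Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu et al. recently derived stepwise error bounds for policy iteration in reproducing kernel Hilbert spaces tailored to the dynamics. Their bound for the collocation critic assumes that collocation is a convergent Galerkin scheme, and concludes that data errors are amplified by a bounded factor in the native norm. We prove that no choice of centers meets this assumption for Sobolev–Matérn kernels of index $\tau>n/2+1$ in dimension $n\ge2$. For every smooth closed loop with an exponentially stable interior equilibrium, and every set of centers with small fill distance $h$, the collocation matrix is singular or the amplification is at least $c/h$. The amplification remains unbounded if $o(h^{-n})$ singular values are truncated or $o(h^{-n})$ equations are added. On quasi-uniform centers, the worst native-norm error over the regularity class of Niu et al. is at least of order $\delta/h+h^{\tau-1}$ at noise level $\delta$. A linear-quadratic example attains both terms. The proof is an index argument, related to fermion doubling, that requires no lattice structure.

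## I. Introduction

The design of an optimal feedback for a nonlinear system leads to the Hamilton–Jacobi–Bellman equation. Policy iteration (PI) replaces this equation with a sequence of linear first-order equations, called critic steps, which are commonly solved by Galerkin methods [2]. Conditions under which the exact recursion is well posed are given in [3]. In computations each step inherits the errors of its predecessors, so it matters how strongly a discrete critic amplifies perturbations of its data.

Niu et al. [1] study this question in a reproducing kernel Hilbert space (RKHS, or native space) $\mathcal H$. They measure the data in a second RKHS $\mathcal W$, tailored so that the critic operator is a partial isometry from $\mathcal H$ onto $\mathcal W$. Their Method (C1) expands the value function in kernel translates and collocates the equation at the centers. Provided that this is a convergent Galerkin scheme, they obtain [1, Th. 2]

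$$\|v-v_N^\delta\|_{\mathcal H}\le C_1\delta+C_2\sup_{\Omega}\mathcal P_{H_N}\,\|p\|_{L^2(\Omega)}.\tag{1}$$

Here $\delta$ is the data error in $\mathcal W$, $\mathcal P_{H_N}$ is the power function, and $v=L_{\mathfrak K}p$ lies in the range of the kernel integral operator. They also report very large condition numbers, resort to a truncated singular value decomposition, and leave the selection of centers open. We ask whether well-chosen centers, or truncation, can secure the hypothesis behind (1).

Earlier work on this question falls into two groups. The first concerns unsymmetric kernel collocation, or Kansa's method [4], of which (C1) is an instance. For elliptic problems, its matrix can be singular at specially placed centers [5], although it is almost surely nonsingular for certain random ones [6]. Sufficient oversampling gives stability [7]–[9]. For time-dependent advection, unstable eigenvalues and their removal by oversampling are studied in [10], [11]. These results leave open whether some good family of centers makes the square method uniformly stable.

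The second group concerns parasitic modes on regular grids. Centered differences support waves that travel in the wrong direction [12]. The piecewise linear Galerkin method for $v'=b$ on a uniform mesh has an inf-sup constant of order $h$ [13, Sec. 5.1], which is the closest precedent known to us for the rate below. A winding number obstruction for a one-dimensional collocation scheme appears in [14]. In lattice field theory, the Nielsen–Ninomiya theorem [15] forces such modes for topological reasons, and there is evidence that they persist on random lattices [16]. The proofs for regular grids use translation invariance, which scattered centers lack.

This paper establishes the following for Sobolev–Matérn kernels with $\tau>n/2+1$, dimensions $n\ge2$, and smooth closed loops with an exponentially stable interior equilibrium.

- For arbitrary centers with small fill distance $h$, the constant $C_1$ in (1) is at least $c/h$. No modification involving $o(h^{-n})$ equations or singular values makes the scheme convergent (Theorems 1 and 2).
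- For quasi-uniform centers, the worst noise-free error is at least $ch^{\tau-1}\|p\|_{L^2}$ (Theorem 3). In the plane this is the order of the second term of (1).
- Both orders are attained by a linear-quadratic problem. For that problem and $\tau\le n/2+2$, the native-norm error for the optimal value function itself tends to a positive limit that does not depend on the centers (Theorem 4).

The proof borrows Witten's deformation of a first-order operator [17]. On the line, $\epsilon\partial_\theta+\theta$ annihilates a Gaussian, whereas its adjoint is bounded below. A square matrix, however, has the same singular values as its transpose. The discretized adjoint must therefore have approximate null vectors with no continuous counterpart. We show that they give functionals which nearly annihilate the trial space.

### A. Notation

Functions are real valued. For $\lambda\ge1$ we set $J_\lambda=(1-\lambda^{-2}\Delta)^{1/2}$ and $\|u\|_{s,\lambda}=\|J_\lambda^su\|_{L^2(\mathbb R^n)}$. We omit $\lambda$ when it equals one, so $\|\cdot\|_s$ and $(\cdot,\cdot)_s$ are the norm and inner product of $H^s(\mathbb R^n)$. Norms and inner products of functions without a subscript are those of $L^2$. The Dirac measure at $\xi$ is $\delta_\xi$.

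For distinct centers $\Xi_N=\{\xi_1,\dots,\xi_N\}\subset\Omega$, the fill distance is $h=\sup_{x\in\Omega}\operatorname{dist}(x,\Xi_N)$. The centers are *$\rho$-quasi-uniform* if they are at least $h/\rho$ apart. Positive constants $c,C,h_0$ may depend on the domain, kernel and dynamics, and on $\rho$ where it appears. They do not otherwise depend on the centers.

## II. Problem Formulation

Consider $\dot x=f(x)+g(x)u$ with running cost $x^{\rm T}Qx+u^{\rm T}Ru$. Given a policy $\mu$, the critic step solves $Av=b$, where

$$Av=a\cdot\nabla v,\qquad a=f+g\mu,\qquad b=-x^{\rm T}Qx-\mu^{\rm T}R\mu.$$

The following assumptions hold throughout.

**(A1)** The set $\Omega\subset\mathbb R^n$, $n\ge2$, is compact and is the closure of its interior, which contains the origin. The kernel $\mathfrak K(x,y)=\mathfrak k(x-y)$ is the Sobolev–Matérn kernel of index $\tau>n/2+1$, normalized by $\mathfrak K_\xi=J^{-2\tau}\delta_\xi$.

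**(A2)** The field $a$ is continuous on $\Omega$. The interior of $\Omega$ contains a compact smooth hypersurface $\Sigma$ without boundary, such that $a$ is $C^\infty$ near $\Sigma$ and nowhere tangent to it.

The bound on $\tau$ is the requirement $\mathfrak K\in C^2$ of [1]. Assumption (A2) holds whenever $a$ is smooth, $a(0)=0$ and $Da(0)$ is Hurwitz: take a small level set of a quadratic Lyapunov function.

We identify $\mathcal H$ with the closed span of $\{\mathfrak K_x:x\in\Omega\}$ in $H^\tau(\mathbb R^n)$. Thus a function on $\Omega$ is represented by its extension of least norm. The feature map $\Phi$ is defined by $(\Phi(x),v)_\tau=(Av)(x)$. The tailored space $\mathcal W=A\mathcal H$ of [1] has kernel $(\Phi(x),\Phi(y))_\tau$ and norm $\|b\|_{\mathcal W}=\min\{\|v\|_\tau:Av=b\}$. Put

$$H_N=\operatorname{span}\{\mathfrak K_\xi:\xi\in\Xi_N\},\qquad Z_N=\operatorname{span}\{\Phi(\xi):\xi\in\Xi_N\}.$$

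Let $\Pi_N$ and $\Pi_Z$ be the orthogonal projections onto these spaces. The first is kernel interpolation, and we also apply it to arbitrary data on $\Xi_N$.

Method (C1) seeks $v_N\in H_N$ such that

$$(Av_N)(\xi)=b(\xi)\qquad\text{for all }\xi\in\Xi_N.\tag{2}$$

When $b=Av$, this says that $v_N-v\perp Z_N$. Stability is therefore governed by the singular values $\beta_1\le\dots\le\beta_N\le1$ of $\Pi_Z|_{H_N}$.

To include practical repairs, we call a linear map $G:\mathcal W\to\mathcal H$ a *$k$-modification* of (C1) if both of the following hold:

1. $Gb$ is determined by $b|_{\Xi_N}$ and at most $k$ further bounded linear functionals of $b$.
2. $GAv=v$ on a subspace of $H_N$ of codimension at most $k$.

If the matrix of (2) is invertible, the Galerkin operator $G_N:b\mapsto v_N$ is a $0$-modification. Truncating $k$ singular values gives a $k$-modification. So does least squares with $k$ extra points and full column rank. Replacing one equation by $v_N(0)=0$ gives a $1$-modification whenever the resulting system is invertible.

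## III. Characterizing the Parasitic Modes of the Critic Operator

We construct a large subspace of $Z_N$ that is nearly orthogonal to $H_N$. We first work with the Matérn kernel of a shorter length scale $1/\lambda$, and return to $\mathfrak K$ in Section III-D.

### A. Slow Multipliers and the Rescaled Operator

Let $x(t,y)$ be the trajectory of $a$ starting at $y\in\Sigma$. For small $t_0$, the pair $(t,y)$ gives smooth coordinates on the shells $\mathcal O_i=\{|t|<it_0\}\subset\Omega$, $i\le4$. In these coordinates $a\cdot\nabla=\partial_t$. Fix $\zeta\in C_c^\infty(\mathcal O_3)$ with $\zeta=1$ on $\mathcal O_2$.

We use a small parameter $\epsilon\in(0,1)$ and a large parameter $\lambda$ satisfying

$$\epsilon\lambda\ge C_*,\qquad \eta^{\tau-1}\le\epsilon,\qquad\text{where }\eta=\lambda h.\tag{3}$$

Here $C_*\ge\max\{1,5/t_0\}$ is a sufficiently large constant. Until Section III-D, constants are independent of $\epsilon$ and $\lambda$.

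Call a function $\psi$ *slow* if $|\partial^\alpha\psi|\le C_\alpha(\epsilon\lambda)^{|\alpha|}$ for all $\alpha$. Examples are $\zeta$ and the components of $\zeta a$. For slow $\psi$, write

$$\tilde\psi=J_\lambda^{-\tau}\psi J_\lambda^\tau=\psi+E_\psi.$$

The commutator estimates recalled in Section VII-A give, for each $s$,

$$\|\psi u\|_{s,\lambda}\le C\|u\|_{s,\lambda},\qquad \|E_\psi u\|_{s+1,\lambda}+\|E_\psi^*u\|_{s+1,\lambda}\le C\epsilon\|u\|_{s,\lambda}.\tag{4}$$

Adjoints in this section are taken in $L^2$. Define

$$Tu=\lambda^{-1}J_\lambda^{-\tau}\operatorname{div}(\zeta a\,J_\lambda^\tau u).$$

With $O(\epsilon)$ referring to the operator norm on $L^2$, we have

$$T=\lambda^{-1}\zeta a\cdot\nabla+O(\epsilon),\quad T^*=-T+O(\epsilon),\quad [T,\tilde\psi]=O(\epsilon).\tag{5}$$

The first relation follows from (4) and $\lambda^{-1}\le\epsilon$, and it implies the second. For the third, the commutator is the conjugate of multiplication by $\lambda^{-1}\zeta a\cdot\nabla\psi$, which is $\epsilon$ times a slow function. In particular, $\|Tu\|\le C\|u\|_{1,\lambda}$ and $\|Tu\|_{-1,\lambda}\le C\|u\|$.

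For each integer $j$ with $10|j|+5\le\epsilon\lambda t_0$, consider the slab $|\theta|<5$, where $\theta=\epsilon\lambda t-10j$. These slabs are disjoint, lie in $\mathcal O_1$, and number at least $c\epsilon\lambda$. A fixed function in $C_c^\infty(-5,5)$, evaluated at $\theta$ on every slab and extended by zero, is slow. In this way we choose $\varphi$ and $\chi$ with

$$\varphi=\theta\ \text{ for }|\theta|\le4,\qquad \chi=1\ \text{ for }|\theta|\le1,\qquad \chi=0\ \text{ for }|\theta|\ge2.$$

Let $\Gamma$ be the union of the sets $|\theta|\le3$, and put

$$S=\operatorname{span}\{J_\lambda^{-\tau}\delta_\xi:\xi\in\Xi_N\},\qquad S'=\operatorname{span}\{J_\lambda^{-\tau}\delta_\xi:\xi\in\Xi_N\cap\Gamma\}.$$

Both spaces lie in $H^1$, because $\tau-1>n/2$. Let $P$ and $P'$ be their $L^2$-orthogonal projections. Since $\psi\delta_\xi=\psi(\xi)\delta_\xi$,

$$\tilde\psi S\subset S,\qquad \tilde\psi S'\subset S',\qquad \tilde\chi S\subset S'.\tag{6}$$

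Moreover, the action of $\tilde\psi$ on $S'$ depends only on $\psi|_\Gamma$. These exact relations take the place of translation invariance.

**Lemma 1.** *For $u\in S'$,*

$$\Big|(Tu,\tilde\varphi u)+\frac\epsilon2\|u\|^2-(Tu,E_\varphi u)\Big|\le C\epsilon\|u\|\big(\|\tilde\varphi u\|+\epsilon\|u\|\big).\tag{7}$$

*In particular, $|(Tu,\tilde\varphi u)|\le C\epsilon\|u\|^2$.*

*Proof.* Let $\varphi_1=\partial_\theta\varphi$. By (5) and integration by parts,

$$(Tu,\varphi u)=-\frac\epsilon2(\varphi_1u,u)+O(\epsilon\|u\|\|\varphi u\|).$$

Since $\varphi_1=1$ on $\Gamma$, we have $\tilde\varphi_1u=u$. Hence $\|\varphi_1u-u\|\le C\epsilon\|u\|$ by (4). Also $\|\varphi u\|\le\|\tilde\varphi u\|+C\epsilon\|u\|$, and (7) follows. For the last assertion, use $|(Tu,E_\varphi u)|\le\|Tu\|_{-1,\lambda}\|E_\varphi u\|_{1,\lambda}\le C\epsilon\|u\|^2$. ∎

The next estimate is an interior bound in the manner of Nitsche and Schatz [18].

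**Lemma 2.** *For $u\in H^1$, we have $\|\tilde\zeta^*(I-P)u\|\le C\eta\|u\|_{1,\lambda}$.*

*Proof.* Let $e=(I-P)u$ and $e_1=\tilde\zeta^*e=J_\lambda^\tau\zeta J_\lambda^{-\tau}e$. The function $\zeta J_\lambda^{-\tau}e$ vanishes on $\Xi_N$ and outside $\Omega$. Lemma 5 of Section VII-B therefore gives $\|e_1\|_{-1,\lambda}\le C\eta\|e_1\|$. By (6), $\tilde\zeta^*$ preserves $S^\perp$, so

$$\|e_1\|^2=(u,\tilde\zeta^*e_1)+(e,(\tilde\zeta-\tilde\zeta^*)e_1)\le C\|u\|_{1,\lambda}\|e_1\|_{-1,\lambda},$$

where we used (4). Combining the two inequalities proves the claim. ∎

### B. A Study of the Deformed Operator $T+\tilde\varphi$

Set $\kappa=(\epsilon\eta^{1-\tau})^{1/\tau}$, which is at least one by (3).

**Lemma 3.** *If $\epsilon$ is small enough and (3) holds, then $S'$ has a subspace of dimension $d\ge c\epsilon\kappa^{n-1}\lambda^n$ on which $\|(T+\tilde\varphi)u\|\le C\epsilon\|u\|$.*

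*Proof.* Let $\mathcal E$ be the span of the eigenfunctions of $(-\Delta_\Sigma)^{1/2}$ with eigenvalues in $[\kappa\lambda,2\kappa\lambda]$. Since $\kappa\lambda\ge C_*$, Weyl's law gives $\dim\mathcal E\ge c(\kappa\lambda)^{n-1}$. Consider the functions $m$ that vanish outside the slabs and have the form

$$m=\chi(\theta)e^{-\theta^2/(2\epsilon)}m_j(y),\qquad m_j\in\mathcal E,$$

on the $j$th slab. They form a space of the required dimension. Let $\sigma_m$ be the measure $m\,dt\,dy$, and let $u_0=J_\lambda^{-\tau}\sigma_m$.

We first bound $u_0$ from below. Each derivative $\lambda^{-1}\partial_t=\epsilon\partial_\theta$ increases the $L^2$ norm of $m$ by at most a bounded factor. Each application of $\lambda^{-1}(1-\Delta_\Sigma)^{1/2}$ increases it by a factor of at most $3\kappa$. Thus $\|m\|_{s,\lambda}\le C\kappa^s\|m\|$ for integers $s\ge0$, and for $s=\tau$ by interpolation. Testing $\sigma_m$ against $m$ gives

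$$\|u_0\|=\|\sigma_m\|_{-\tau,\lambda}\ge c\kappa^{-\tau}\|m\|.\tag{8}$$

Next, $\operatorname{div}(a\sigma_m)=\sigma_{\partial_tm}$. Hence $(T+\tilde\varphi)u_0=J_\lambda^{-\tau}\sigma_{m'}$, where $m'$ is obtained from $m$ by replacing $\chi$ with $\epsilon\chi'$. Since $\chi'$ vanishes for $|\theta|\le1$, we have $\|m'\|\le C\epsilon\|m\|$. For every $t$, the function $m'(t,\cdot)$ lies in $\mathcal E$. Therefore, for $\psi\in H^\tau$,

$$|\langle\sigma_{m'},\psi\rangle|\le C\|m'\|(\kappa\lambda)^{-\tau}\|\psi\|_\tau\le C\kappa^{-\tau}\|m'\|\|\psi\|_{\tau,\lambda}.$$

Together with (8), this gives $\|(T+\tilde\varphi)u_0\|\le C\epsilon\|u_0\|$.

Finally, let $u$ be the orthogonal projection of $u_0$ onto $S'$ in the norm $\|\cdot\|_{1,\lambda}$. By duality,

$$\|u_0-u\|_{1,\lambda}=\sup\{\langle\sigma_m,\psi\rangle:\ \|\psi\|_{\tau-1,\lambda}\le1,\ \psi|_{\Xi_N\cap\Gamma}=0\}.$$

Multiply such a $\psi$ by a slow cutoff that equals one for $|\theta|\le2$ and is supported in $\Gamma$. The pairing is unchanged, and the product vanishes on $\Xi_N$ and outside $\Omega$. Lemma 5 and (8) give

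$$\|u_0-u\|_{1,\lambda}\le C\eta^{\tau-1}\|m\|\le C\eta^{\tau-1}\kappa^\tau\|u_0\|=C\epsilon\|u_0\|.$$

For small $\epsilon$, the linear map $m\mapsto u$ is therefore injective, and its range has the stated property. ∎

### C. A Study of the Adjoint

**Lemma 4.** *If $\epsilon$ is small enough and (3) holds, then $S'$ has a subspace $U$ of dimension $d$ such that*

$$\|PTw\|\le\|w\|\le C\eta\|Tw\|\qquad\text{for all }w\in U.\tag{9}$$

*Proof.* By Lemma 3, the operator $D=P'(T+\tilde\varphi)|_{S'}$ has at least $d$ singular values not exceeding $C\epsilon$. It acts on a finite-dimensional space, so $D^*$ has the same singular values. By (4) and (5), there is thus a $d$-dimensional subspace of $S'$ on which

$$\|P'(T-\tilde\varphi)u\|\le C\epsilon\|u\|.\tag{10}$$

*Step 1: localization.* Test (10) with $\tilde\varphi u\in S'$. Lemma 1 gives $\|\tilde\varphi u\|^2\le C\epsilon\|u\|^2$. On $\Gamma$ we can write $1-\chi=\psi\varphi$ with $\psi$ slow. Hence $w=\tilde\chi u$ satisfies

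$$\|u-w\|=\|\tilde\psi\tilde\varphi u\|\le C\sqrt\epsilon\,\|u\|\le\tfrac12\|u\|.$$

These vectors $w$ form a $d$-dimensional space $U\subset S'$. Since $\tilde\varphi w=\tilde\chi\tilde\varphi u$, they satisfy $\|\tilde\varphi w\|\le C\sqrt\epsilon\,\|w\|$.

*Step 2: testing at all centers.* For $u_1\in S$,

$$((T-\tilde\varphi)w,u_1)=([T,\tilde\chi]u,u_1)+((T-\tilde\varphi)u,\tilde\chi u_1)+((T-\tilde\varphi)u,(\tilde\chi^*-\tilde\chi)u_1).$$

Each term is at most $C\epsilon\|u\|\|u_1\|$ in absolute value. For the first, use (5). For the second, use (6) and (10). For the third, use (4) and $\|Tu\|_{-1,\lambda}\le C\|u\|$. Consequently,

$$\|PTw-\tilde\varphi w\|\le C\epsilon\|w\|,\qquad \|PTw\|\le C\sqrt\epsilon\,\|w\|.\tag{11}$$

This proves the first inequality in (9).

*Step 3: a lower bound for $Tw$.* Since $\tilde\varphi w\in S$, (11) gives

$$(Tw,\tilde\varphi w)\ge\|\tilde\varphi w\|^2-C\epsilon\|w\|\|\tilde\varphi w\|\ge-C\epsilon^{3/2}\|w\|^2.$$

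Inserting this in (7) yields

$$(Tw,E_\varphi w)\ge\big(\tfrac12\epsilon-C\epsilon^{3/2}\big)\|w\|^2.$$

On the other hand, $J_\lambda^\tau Tw$ is supported in $\Gamma$, so $\tilde\zeta Tw=Tw$. By (4), (11) and Lemma 2,

$$(Tw,E_\varphi w)=(PTw,E_\varphi w)+(Tw,\tilde\zeta^*(I-P)E_\varphi w)\le C\epsilon^{3/2}\|w\|^2+C\epsilon\eta\|Tw\|\|w\|.$$

For small $\epsilon$, the last two displays give the second inequality in (9). ∎

### D. Return to the Native Space

We now fix $\epsilon$ so that Lemma 4 holds, and set

$$\lambda_0=C_*/\epsilon,\qquad \gamma=\frac{\tau}{\tau+n-1}.$$

**Proposition 1.** *There are $c_0,\eta_0>0$ with the following property. If $\lambda_0h\le\eta\le\eta_0$, then $\operatorname{span}\{\Phi(\xi):\xi\in\Xi_N\cap\mathcal O_1\}$ has a subspace $Y$ with*

$$\dim Y\ge c_0h^{-n}\eta^{1/\gamma},\qquad \|\Pi_Nz\|_\tau\le C\eta\|z\|_\tau\quad\text{for all }z\in Y.$$

*Proof.* Take $\lambda=\eta/h$, so that (3) holds when $\eta_0$ is small. For $w\in U$, write $J_\lambda^\tau w=\sum\alpha_\xi\delta_\xi$ and put

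$$F=\operatorname{div}\Big(a\sum\alpha_\xi\delta_\xi\Big)=\lambda J_\lambda^\tau Tw,\qquad z=-J^{-2\tau}F=\sum\alpha_\xi\Phi(\xi).$$

Since $\|\cdot\|_{-\tau}\ge\lambda^{-\tau}\|\cdot\|_{-\tau,\lambda}$, (9) gives

$$\|z\|_\tau\ge\lambda^{1-\tau}\|Tw\|\ge c\eta^{-1}\lambda^{1-\tau}\|w\|.\tag{12}$$

In particular, $w\mapsto z$ is injective. By Lemma 7, after imposing at most $C\lambda^n$ linear conditions on $w$ we have

$$\|F\|_{-\tau-1}\le C\lambda^{-\tau-1}\|F\|_{-\tau-1,\lambda}=C\lambda^{-\tau}\|Tw\|_{-1,\lambda}\le C\lambda^{-\tau}\|w\|.$$

Let $Y$ consist of the corresponding vectors $z$. If $\eta_0$ is small, then $\kappa$ is large, and

$$\dim Y\ge(c\epsilon\kappa^{n-1}-C)\lambda^n\ge c_0h^{-n}\eta^{1+(n-1)/\tau}.$$

The Fourier weights at the two length scales satisfy

$$0\le(1+|\omega|^2)^{-\tau}-(\lambda^2+|\omega|^2)^{-\tau}\le\sqrt\tau\,\lambda\,(1+|\omega|^2)^{-\tau-1/2},$$

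because their relative difference is at most $\min\{1,\tau\lambda^2/(1+|\omega|^2)\}$. Thus, for every measure $\nu$ supported on $\Xi_N$,

$$|(F,\nu)_{-\tau}|\le\lambda^{1-2\tau}|(PTw,J_\lambda^{-\tau}\nu)|+C\lambda\|F\|_{-\tau-1}\|\nu\|_{-\tau}\le C\lambda^{1-\tau}\|w\|\|\nu\|_{-\tau}.$$

The functions $J^{-2\tau}\nu$ fill $H_N$, so $\|\Pi_Nz\|_\tau\le C\lambda^{1-\tau}\|w\|$. Comparison with (12) completes the proof. ∎

## IV. Lower Bounds for the Critic Method (C1)

### A. The Angles Between the Trial and Test Spaces

**Theorem 1.** *Under (A1) and (A2), every set of centers satisfies*

$$\beta_k\le C\big(h+(kh^n)^\gamma\big),\qquad 1\le k\le N.$$

*Proof.* Put $\eta=\max\{\lambda_0h,(kh^n/c_0)^\gamma\}$. If $\eta>\eta_0$, the claim follows from $\beta_k\le1$. Otherwise, Proposition 1 shows that $\Pi_N|_{Z_N}$ has at most $\dim Z_N-k\le N-k$ singular values above $C\eta$. The same is true of its adjoint $\Pi_Z|_{H_N}$. ∎

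### B. The Noise Term

**Theorem 2.** *Assume (A1) and (A2), and let the centers be arbitrary.*

1. *If $h\le h_0$, there is $b\in\mathcal W$ with $\|b\|_{\mathcal W}=1$ such that every solution of (2) satisfies $\|v_N\|_{\mathcal H}\ge c/h$.*
2. *If $2k<N$, every $k$-modification $G$ satisfies*
$$\|G\|_{\mathcal W\to\mathcal H}\ge\frac{c}{h+(kh^n)^\gamma}.$$
3. *For any sequence of $k_j$-modifications $G^{(j)}$ with $h_j\to0$ and $k_jh_j^n\to0$, we have $\sup_j\|G^{(j)}b\|_{\mathcal H}=\infty$ for a residual set of $b\in\mathcal W$.*

*Proof.* (1) Apply Proposition 1 with $\eta=\lambda_0h$, choose a unit vector $z\in Y$, and let $b=Az$. The vector $z$ is orthogonal to the null space of $A$, so $\|b\|_{\mathcal W}=1$. Equation (2) gives

$$1=(z,v_N)_\tau=(\Pi_Nz,v_N)_\tau\le Ch\|v_N\|_\tau.$$

(2) Compose the extra functionals with $A$, and let $Z'$ be the span of their Riesz representers and $Z_N$. There is a $(2k+1)$-dimensional subspace of $H_N$ on which $\|\Pi_Zv\|_\tau\le\beta_{2k+1}\|v\|_\tau$. It contains a vector $v\ne0$ that is orthogonal to $Z'\ominus Z_N$ and satisfies $GAv=v$. Then $v-\Pi_Zv\perp Z'$, so $Av$ and $A\Pi_Zv$ supply the same data to $G$. Hence

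$$\|v\|_\tau=\|GA\Pi_Zv\|_\tau\le\|G\|\,\beta_{2k+1}\|v\|_\tau.$$

Now apply Theorem 1, noting that $h^{n\gamma}\le Ch$ because $n\gamma>1$.

(3) Since $N\ge ch^{-n}$, part (2) applies for large $j$ and gives $\|G^{(j)}\|\to\infty$. The Banach–Steinhaus theorem completes the proof. ∎

Thus, under (A1) and (A2), the convergence hypothesis of [1, Th. 2] is never satisfied, and (1) fails for every constant $C_1$ independent of $h$. The cause is the trial space. Symmetric collocation [19] computes $\Pi_Zv$ from the same $N$ data, by a map of norm one from $\mathcal W$ to $\mathcal H$.

*Remark.* Theorems 1 and 2 also hold for $a\cdot\nabla+a_0$ with $a_0$ smooth, and hence for discounted costs. The new term changes $T$ by $O(\lambda^{-1})$, which (5) and Lemma 3 absorb. They consequently hold for the kernels $\omega_0(x)\omega_0(y)\mathfrak K(\Psi(x),\Psi(y))$, where $\omega_0>0$ is a fixed smooth weight and $\Psi$ is a fixed smooth diffeomorphism of $\mathbb R^n$. Indeed, the isometric substitution $v=\omega_0\,(\bar v\circ\Psi)$ preserves (A2) and adds only a term of order zero. A different length scale, an anisotropy or a weight therefore does not remove the barrier.

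### C. The Approximation Term

We turn to noise-free data from the regularity class of [1], that is, $v=L_{\mathfrak K}p=\int_\Omega\mathfrak K_y\,p(y)\,dy$.

**Theorem 3.** *Assume (A1) and (A2), and let the centers be $\rho$-quasi-uniform with $h\le h_0$. There is a nonzero $p\in L^2(\Omega)$ such that $v=L_{\mathfrak K}p$ vanishes at the origin, and every solution of (2) with $b=Av$ satisfies*

$$\|v-v_N\|_{\mathcal H}\ge ch^{\tau-1}\|p\|_{L^2(\Omega)}.$$

*Proof.* Take $Y$ from Proposition 1 with $\eta=\lambda_0h$. For small $h$ we have $\dim Y\ge2$, since $1/\gamma<n$. For $z=\sum\alpha_\xi\Phi(\xi)\in Y$, put $e=z-\Pi_Nz$, and let $|\alpha|$ be the Euclidean norm of the coefficients.

The function $\zeta e$ vanishes on $\Xi_N$ and outside $\Omega$, so Lemma 5 gives $\|\zeta e\|_1\le Ch^{\tau-1}\|e\|_\tau$. Applying (16) to $\nabla(\zeta e)$ with $r=\tau-1$, we obtain

$$\|e\|_\tau^2=\sum\alpha_\xi(Ae)(\xi)\le Ch^{\tau-1-n/2}|\alpha|\,\|e\|_\tau.$$

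Moreover, $\|\Pi_Nz\|_\tau\le Ch\|e\|_\tau$ for small $h$. Therefore

$$\|e\|_\tau\le Ch^{\tau-1-n/2}|\alpha|,\qquad \|\Pi_Nz\|_\tau\le Ch^{\tau-n/2}|\alpha|.\tag{13}$$

Fix a smooth function $\vartheta$ supported in $|x|<1/(2\rho)$ with $\vartheta(0)=1$, and set

$$\psi(x)=\sum_\xi\alpha_\xi\,\frac{a(\xi)\cdot(x-\xi)}{|a(\xi)|^2}\,\vartheta\Big(\frac{x-\xi}{h}\Big).$$

This function vanishes on $\Xi_N$, and $(e,\psi)_\tau=(z,\psi)_\tau=|\alpha|^2$. The summands have disjoint supports, so scaling and interpolation give $\|\psi\|_s\le Ch^{1+n/2-s}|\alpha|$ for $s\ge0$. Also $\zeta\psi=\psi$ for small $h$.

Let $p=\zeta J^{2\tau}\psi$ and $v=J^{-2\tau}p=L_{\mathfrak K}p$. Since $v$ depends linearly on $z$, we can choose $z\ne0$ with $v(0)=0$. We have

$$\|p\|\le Ch^{1+n/2-2\tau}|\alpha|,\qquad \|\psi-v\|_\tau=\|[J^{2\tau},\zeta]\psi\|_{-\tau}\le C\|\psi\|_{\tau-1}\le Ch^{2+n/2-\tau}|\alpha|.$$

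By (13), $(e,v)_\tau\ge(1-Ch)|\alpha|^2\ge|\alpha|^2/2$. In particular, $p\ne0$. Since $z\perp v_N-v$ and $e\perp v_N$, we have $(\Pi_Nz,v_N-v)_\tau=(e,v)_\tau$. Using (13) again,

$$\|v_N-v\|_\tau\ge ch^{n/2-\tau}|\alpha|\ge ch^{\tau-1}\|p\|.\qquad∎$$

For comparison, on Lipschitz domains and for small $h$, kernel interpolation satisfies [20]–[22]

$$\sup_\Omega\mathcal P_{H_N}\le Ch^{\tau-n/2},\qquad \|(I-\Pi_N)L_{\mathfrak K}p\|_{\mathcal H}\le Ch^\tau\|p\|_{L^2(\Omega)}.\tag{14}$$

On quasi-uniform centers, Method (C1) therefore loses at least one power of $h$ against the best approximation from its own trial space. For $n=2$, the order of the second term in (1) cannot be improved.

## V. An Example That Attains the Bounds

Consider $\dot x=u$ with $Q=R=I_n$. The optimal policy is $\mu^\star(x)=-x$, so $a(x)=-x$, and the optimal value function is $V^\star(x)=|x|^2$. Let $\Omega$ be convex, and let the origin be a center. Every $b\in\mathcal W$ vanishes there, so the corresponding equation in (2) is void. We replace it by $v_N(0)=0$.

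**Theorem 4.** *In this example, under (A1) and for $h\le h_0$, the normalized system has a unique solution $v_N=G_Nb$. Moreover, the following hold.*

1. *For $\rho$-quasi-uniform centers, $c/h\le\|G_N\|\le C/h$. If also $v=L_{\mathfrak K}p$, $v(0)=0$ and $\|Av-b^\delta\|_{\mathcal W}\le\delta$, then*
$$\|v-G_Nb^\delta\|_{\mathcal H}\le C\big(\delta/h+h^{\tau-1}\|p\|_{L^2(\Omega)}\big).$$
2. *Let $b=AV^\star$. Along any sequence of center sets containing the origin with $h\to0$, we have $v_N\to V^\star$ in $C^1(\Omega)$, while*
$$\|v_N-V^\star\|_{\mathcal H}^2\longrightarrow\frac{(n+4-2\tau)\|V^\star\|_\tau^2+2\tau\|V^\star\|_{\tau-1}^2}{2\tau-n}.$$
*Both norms on the right refer to the extension of $V^\star|_\Omega$ of least $H^\tau$ norm. The limit is positive if $\tau\le n/2+2$. For any $\tau$ allowed by (A1), it is positive on all sufficiently large dilates of $\Omega$.*

*Proof.* Let $v=\sum\alpha_i\mathfrak K_{\xi_i}$. Since $\nabla\mathfrak k$ is odd,

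$$2(\Pi_NAv,v)_\tau=-\sum_{i,j}\alpha_i\alpha_j\,(\xi_i-\xi_j)\cdot\nabla\mathfrak k(\xi_i-\xi_j).$$

The Fourier transform of $-x\cdot\nabla\mathfrak k$ is $\big(n-2\tau+2\tau(1+|\omega|^2)^{-1}\big)\hat{\mathfrak k}$. Hence

$$2(\Pi_NAv,v)_\tau=(n-2\tau)\|v\|_\tau^2+2\tau\|v\|_{\tau-1}^2\qquad\text{for }v\in H_N.\tag{15}$$

Weak convergence in $\mathcal H$ implies convergence in $C^1(\Omega)$. It also implies convergence in $\|\cdot\|_{\tau-1}$, by Rellich's theorem applied to the distributions $J^{2\tau}v$, which are supported in $\Omega$.

We claim that, for small $h$,

$$\|v\|_\tau\le C\|\Pi_NAv\|_\tau\qquad\text{for all }v\in H_N\text{ with }v(0)=0.$$

We argue by compactness, in the spirit of [23]. If the claim fails, there are center sets with $h\to0$ and unit vectors $v_j$ of this kind such that $\|\Pi_NAv_j\|_\tau\to0$. Pass to a weak limit $v$. The values of $Av_j$ at the centers tend to zero uniformly, so $Av=0$ on $\Omega$. Thus $v$ is constant on rays, and $v(0)=0$ forces $v=0$. Passing to the limit in (15) gives $n-2\tau=0$, a contradiction. The claim yields unique solvability and $\|G_Nb\|_\tau\le C\|\Pi_Nb\|_\tau$.

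(1) Every $b\in\mathcal W$ has an extension with $\|b\|_{\tau-1}\le C\|b\|_{\mathcal W}$. Lemma 6 then gives $\|G_N\|\le C/h$, and the lower bound is Theorem 2. If $v(0)=0$, then $G_NA\Pi_Nv=\Pi_Nv$. Therefore $v-G_NAv=(I-G_NA)(I-\Pi_N)v$, and (14) gives the error bound.

(2) Here $b=-2V^\star$ belongs to $\mathcal H$, so the $v_N$ are bounded. As above, every weak limit point $v$ satisfies $Av=b$ and $v(0)=0$. Hence $v_N\rightharpoonup V^\star$. The left side of (15), evaluated at $v_N$, equals $-4(V^\star,v_N)_\tau$. It follows that

$$(2\tau-n)\lim\|v_N\|_\tau^2=4\|V^\star\|_\tau^2+2\tau\|V^\star\|_{\tau-1}^2.$$

Weak convergence gives $\lim\|v_N-V^\star\|_\tau^2=\lim\|v_N\|_\tau^2-\|V^\star\|_\tau^2$, which proves the formula. Positivity for $\tau\le n/2+2$ is immediate.

On the dilate $s\Omega$, compare with the extension $|x|^2\psi(x/s)$, where $\psi\in C_c^\infty$ equals one on $\Omega$. As $s\to\infty$,

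$$s^{n+4}\int_\Omega|x|^4\le\|V^\star\|_{\tau-1}^2\le\|V^\star\|_\tau^2\le s^{n+4}\Big(\int|x|^4\psi^2+o(1)\Big).$$

The two integrals can be made arbitrarily close by the choice of $\psi$. The ratio of the two norms therefore tends to one, and the limit in (2) is positive for large $s$. ∎

Part (1) shows that the exponents in Theorem 2(1) and Theorem 3 are optimal for every $n\ge2$ and $\tau>n/2+1$. Part (2) shows that the failure of native-norm convergence does not require adversarial data. It includes the domain $[-1,1]^2$ and the index $\tau=2.5$ used in [1].

## VI. Conclusion

Under (A1) and (A2), square Matérn collocation amplifies data errors in the tailored norm by at least $c/h$, wherever the centers are placed. A repair by truncation or added equations must involve on the order of $h^{-n}$ of them. On quasi-uniform centers, $\delta/h+h^{\tau-1}\|p\|_{L^2}$ is the best possible form of the stepwise bound, and a linear-quadratic problem attains it.

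These results concern one critic step and the native norm, through which the bounds of [1] are derived. They do not exclude convergence in weaker norms, as Theorem 4 illustrates. The Gaussian kernel is not covered, since the proof uses commutator estimates specific to finite smoothness. We do not know whether the exponent $\gamma$ in Theorem 1 is optimal.

## VII. Appendices

### A. Commutator Estimates

We use two standard facts of the semiclassical calculus [24, Chs. 4 and 9]. Let $\Lambda=(1-\epsilon^2\Delta)^{1/2}$, and let $\psi$ range over a family of smooth functions with uniformly bounded derivatives of every order, including order zero. Then, for all real $r$ and $s$, uniformly in $0<\epsilon\le1$,

$$\|\Lambda^s\psi\Lambda^{-s}\|_{L^2\to L^2}\le C,\qquad \|\Lambda^{s-r+1}[\Lambda^r,\psi]\Lambda^{-s}\|_{L^2\to L^2}\le C\epsilon.$$

In the variable $\epsilon\lambda x$, slow functions form such a family and $J_\lambda$ becomes $\Lambda$. This gives (4).

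### B. Sampling Inequalities

Let $r>n/2$. Sobolev embedding on each cube $K$ of a fixed lattice gives $\sum_K\sup_K|\psi|^2\le C\|\psi\|_r^2$. After scaling, it follows that $\rho$-quasi-uniform centers satisfy

$$\sum_{\xi\in\Xi_N}|\psi(\xi)|^2\le Ch^{-n}\big(\|\psi\|^2+h^{2r}\|\psi\|_r^2\big).\tag{16}$$

The next two lemmas are forms of results of Narcowich, Ward and Wendland [21], [25]. We include short proofs.

**Lemma 5.** *Let $r>n/2$, and suppose every point of $\mathbb R^n$ lies within distance $h$ of a zero of $\psi\in H^r$. Then $\|\psi\|_{s,\lambda}\le C(\lambda h)^{r-s}\|\psi\|_{r,\lambda}$ for $0\le s\le r$.*

*Proof.* Scale to $h=1$, so that every closed cube of side two contains a zero. Split $\psi=\psi_1+\psi_2$ into frequencies below and above a number $q\in(0,1)$. Bounding $|\psi|$ on each cube by its oscillation gives

$$\|\psi\|^2\le C\big(\|\nabla\psi_1\|_r^2+\|\psi_2\|_r^2\big)\le Cq^2\|\psi\|^2+C_q\||\omega|^r\hat\psi\|^2.$$

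Choose $q$ small and undo the scaling. Then $\|\psi\|\le Ch^r\||\omega|^r\hat\psi\|\le C(\lambda h)^r\|\psi\|_{r,\lambda}$. Hölder's inequality gives the other values of $s$. ∎

**Lemma 6.** *For $\rho$-quasi-uniform centers with $h\le1$, we have $\|\Pi_Nb\|_\tau\le Ch^{-1}\|b\|_{\tau-1}$.*

*Proof.* Split $b=b_1+b_2$ into frequencies below and above $1/h$. Then $\|\Pi_Nb_1\|_\tau\le\|b_1\|_\tau\le Ch^{-1}\|b\|_{\tau-1}$. By (16), $\sum|b_2(\xi)|^2\le Ch^{2\tau-2-n}\|b\|_{\tau-1}^2$. With $\vartheta$ as in Theorem 3, the interpolant $\sum b_2(\xi)\vartheta((x-\xi)/h)$ therefore has $H^\tau$ norm at most $Ch^{-1}\|b\|_{\tau-1}$. The kernel interpolant has the least norm among all interpolants. ∎

### C. Removal of Low Frequencies

**Lemma 7.** *For $r\ge0$ and $\lambda\ge1$, there are at most $C\lambda^n$ linear conditions such that every $F\in H^{-r}$ supported in $\mathcal O_1$ and satisfying them obeys $\|F\|_{-r}\le C\lambda^{-r}\|F\|_{-r,\lambda}$.*

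*Proof.* Fix an open cube containing $\Omega$. Require $F$ to annihilate the trigonometric polynomials of this cube with frequencies at most $\lambda$. Given $\psi\in H^r$, let $\psi_1$ be the part of the Fourier series of $\zeta\psi$ with frequencies above $\lambda$. Then $\langle F,\psi\rangle=\langle F,\zeta\psi_1\rangle$, and

$$\|\zeta\psi_1\|_{r,\lambda}\le C\big(\|\zeta\psi_1\|+\lambda^{-r}\|\zeta\psi_1\|_r\big)\le C\lambda^{-r}\|\psi\|_r.$$

The claim follows by duality. ∎
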